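\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\def\E{\mathbb E}
\def\I{\mathbb I}
\def\S{\mathbf S}
\def\B{\mathcal B}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\title{An exact Bayes method for a bathtub failure rate\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ho (2007) expressed the posterior distribution of a bathtub-shaped failure rate as a mixture over a change point and two $\S$-paths. The mixture has exponentially many terms and was approximated by Markov chain and importance sampling. For the gamma process prior, we show that the change point and both paths can be drawn exactly from their joint posterior in an expected number of arithmetic operations that is linear in the sample size, up to logarithmic factors. The marginal likelihood and the Bayes estimate at a given time can be computed deterministically to any relative accuracy, with a polylogarithmic dependence on that accuracy. The bounds hold for every data set with distinct failure times, whether or not it comes from the model. They rest on a comparison between the likelihood averaged over a gamma bridge and the likelihood maximized over monotone functions. Applications to a test of monotonicity and to proportional hazards are given.
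\end{abstract}

\section{Introduction}
For many manufactured products, as for human populations, the risk of failure falls in early life, levels off, and rises again with age. A hazard of this form is called a bathtub-shaped failure rate (BFR), and the age at which it turns is its change point. A monotone failure rate (MFR) is the case in which the change point lies at an end of the time axis.

Bayes estimation of an MFR with a gamma process prior goes back to Dykstra and Laud (1981). Lo and Weng (1989) treated general kernel mixtures, and James (2005) described their posteriors under any completely random measure by sums over partitions. For indicator kernels a partition can be reduced to an $\S$-path [Brunner and Lo (1989), Ho (2006)]. Computation in these and related models has relied on Markov chains; see Laud, Smith and Damien (1996), Ho (2006), Yang, Yuan, Kuo and Kuo (2012) and Arbel, Lijoi and Nipoti (2016). The work closest to ours is Ho (2007), who studied the BFRs
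\begin{equation}\label{model}
\lambda(t|\mu,\theta)=\int[\I(t-\theta\le u<0)+\I(0<u\le t-\theta)]\,\mu(du).
\end{equation}
Theorem 2.1 of that paper gives the posterior of $\mu$, for a fixed change point $\theta$, as a mixture over two independent $\S$-paths, and Theorem 2.3 gives the posterior of $\theta$. The number of paths is exponential in the sample size $N$, and the accompanying samplers come with no bound on the work needed for a given accuracy. One could also carry a polynomial from each failure time to the next, in the manner of the exact change point recursions of Fearnhead (2006). That involves order $N^2$ coefficients even when $\theta$ is known.

We strengthen Ho's characterization, for the gamma process prior used in that paper's computations, to one that can be realized exactly in nearly linear time with $\theta$ unknown. This is optimal up to logarithmic factors, since the paths have one coordinate for each failure. We know of no earlier subquadratic method with a guaranteed error, even for an MFR.

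The method tabulates the likelihood of a block of $n$ failures as a function of the hazard at the two ends of the block. Merging blocks along a binary tree is a known device in state space smoothing [S\"arkk\"a and Garc\'ia-Fern\'andez (2021), Corenflos, Chopin and S\"arkk\"a (2022)], and gamma bridges are a standard simulation tool [Avramidis, L'Ecuyer and Tremblay (2003)]. What we add is a proof that about $\sqrt n\times\sqrt n$ entries determine the block likelihood to high \emph{relative} accuracy, and that each entry needs only polylogarithmically many entries of smaller tables.

Section 2 states the main theorem and proves the estimates behind it. Section 3 constructs the sampler and completes the proof. Sections 4 and 5 treat testing and covariates.

\section{Posterior analysis via gamma bridges}
The data consist of \emph{knots} $0=t_0<\dots<t_M=\tau$, failure times $T_1<\dots<T_m$ among the interior knots, and a function $Y\ge0$ that is constant on each \emph{gap} $[t_{j-1},t_j)$. We assume $m\le N$ and $M\le 2N+1$. The likelihood is
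\begin{equation}\label{like}
\prod_{i=1}^m\lambda(T_i|\mu,\theta)\ \exp\Big\{-\int_0^\tau Y(t)\lambda(t|\mu,\theta)\,dt\Big\}.
\end{equation}
Taking $Y$ to be the number at risk covers $N$ items under right censoring and left truncation, and in particular the design of Ho (2007). Let $\Delta$ be the length of the shortest gap and $\bar Y=\max(N,\sup Y)$.

Under the prior, $\mu$ has L\'evy measure $ax^{-1}e^{-bx}\,dx\,du$ for $u$ in an interval containing $[-\tau,\tau]$, where $a,b>0$. Independently, $\theta$ is uniform on $(0,\tau)$. Write $m_\theta$ for the expectation of (\ref{like}) over $\mu$. Then $m_\theta=m_\theta^-m_\theta^+$, with one factor for each side of $\theta$, and the two sides are independent a posteriori given $\theta$. Reflecting time exchanges them, so we describe only the right side.

We recall the form that Theorem 4.1 of James (2005) takes here. Each $T_i>\theta$ has a latent location in $(\theta,T_i]$, drawn from the normalized increments of $\lambda$. Ties among the locations partition these failures into clusters $K$. With $g(v)=\int_v^\tau Y$, the clusters and their locations $v_K$ have posterior density proportional to
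\begin{equation}\label{james}
\prod_K a\,(|K|-1)!\,\{b+g(v_K)\}^{-|K|}\,\I\big(\theta<v_K\le\min_{i\in K}T_i\big).
\end{equation}
Given these, $\mu$ on $(0,\tau-\theta]$ is the sum of independent atoms $Q_K\sim\mathrm{Gamma}(|K|,b+g(v_K))$ at $v_K-\theta$ and an independent completely random measure with L\'evy measure $ax^{-1}e^{-\{b+g(\theta+u)\}x}dx\,du$. Index the failures from the farthest to the nearest to $\theta$. Ho's path $\S^+$ has increment $|K|$ at the largest index of each cluster $K$ and no other increments. The path $\S^-$ is defined likewise on the left. Let $\mathbf v$ and $\mathbf Q$ collect the locations and atoms of both sides.

By \emph{cost} we mean the number of real arithmetic operations, comparisons, evaluations of $\exp$, $\log$, $\cos$ and $\Gamma$, and uniform random draws. For $0<\epsilon\le1$ put
\[
\mathcal L_\epsilon=\log\frac{2\bar Y\tau}{\epsilon\Delta}.
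\]

\begin{thm}\label{main}
There is an absolute constant $c$ such that the following hold for every data set, with implied constants depending only on $a$, $b$ and $\tau$.
\begin{itemize}
\item[(i)] The vector $(\theta,\S^-,\S^+,\mathbf v,\mathbf Q)$ can be drawn exactly from its posterior distribution at expected cost $O(N\mathcal L_1^c)$.
\item[(ii)] After a deterministic computation of cost $O(N\mathcal L_1^c)$, each independent exact posterior draw of $\theta$ has expected cost $O(\mathcal L_1^c)$.
\item[(iii)] The marginal likelihood $\tau^{-1}\int_0^\tau m_\theta\,d\theta$ can be computed deterministically, with relative error at most $\epsilon$, at cost $O(N\mathcal L_\epsilon^c)$.
\end{itemize}
Statements (i) and (iii) also hold, with marginal likelihood $m_\theta$, when $\theta$ is fixed at a knot that is not a failure time. This includes the MFRs $\theta=0$ and $\theta=\tau$.
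\end{thm}

\begin{cor}
Let $t\in(0,\tau)$ not be a failure time, and count it as a knot. The posterior mean of $\lambda(t|\mu,\theta)$ can be computed deterministically, with relative error at most $\epsilon$, at cost $O(N\mathcal L_\epsilon^c)$.
\end{cor}

\begin{proof}
It is a ratio of two marginal likelihoods. The numerator has an extra failure at $t$ and the same $Y$.
\end{proof}

\begin{rem}
In Ho's design with a bounded lifetime density, $\Delta\ge N^{-3}$ with probability $1-O(1/N)$, so that $\mathcal L_1=O(\log N)$. Ho's mixture formula holds for every completely random measure, whereas Theorem \ref{main} is proved only for the homogeneous gamma process. The exponent $c$ given by the proof is large, and we make no claim about running times at practical sample sizes.
\end{rem}

The proof uses the following conventions. Let $L\ge L_0+\mathcal L_\epsilon$, and set
\[
\delta=e^{-L^3},\qquad A=L^5 .
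\]
A positive number is \emph{moderate} if its logarithm is $O(L)$ in absolute value. All hazard levels $x,y,z$ below are moderate unless stated otherwise. The letter $C$ denotes constants that depend only on $a,b,\tau$ and the constants implied by this word, and $L_0$ is large in terms of them. A computation is \emph{cheap} if it costs $L^{O(1)}$, with an absolute exponent.

\subsection{Averaged and maximized likelihoods}
Let $X$ be the gamma process with $X(u)\sim\mathrm{Gamma}(au,b)$. For $I=[s,t)$, the bridge $B(u)=\{X(u)-X(s)\}/\{X(t)-X(s)\}$ is the distribution function of a Dirichlet process on $I$. It is independent of $X(t)-X(s)$, and its increments are invariant in law under time reversal. Define
\[
\ell_I(f)=\sum_{T_i\in I}\log f(T_i)-\int_IYf,\qquad
R_I(x,y)=\E\exp\ell_I\big(x+(y-x)B\big).
\]
Split $I$ into consecutive intervals $I_1,I_2$ and put $\alpha_i=a|I_i|$. For $x<y$, the Markov property gives
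\begin{equation}\label{comp}
R_I(x,y)=\int_x^yw(z)R_{I_1}(x,z)R_{I_2}(z,y)\,dz,\qquad
w(z)=\frac{(z-x)^{\alpha_1-1}(y-z)^{\alpha_2-1}}{\mathrm{Be}(\alpha_1,\alpha_2)(y-x)^{\alpha_1+\alpha_2-1}},
\end{equation}
where $\mathrm{Be}$ is the beta function. The function $R_I$ is entire. Suppose that $I$ contains $n$ failures and that complex $x,y$ both satisfy $|\Im|\le\eta\Re$. The same inequality holds for their convex combinations, so
\begin{equation}\label{complex}
|R_I(x,y)|\le e^{n\eta^2/2}R_I(\Re x,\Re y).
\end{equation}

For $x\le y$, let $V_I(x,y)$ be the maximum of $\ell_I(f)$ over nondecreasing $f$ with values in $[x,y]$. We use the classical solution of this problem [Marshall and Proschan (1965), Barlow, Bartholomew, Bremner and Brunk (1972)]. Pooling adjacent violators divides $I$ into intervals $P$, called \emph{pools}, with increasing values $\nu_P=n_P/\int_PY\in[0,\infty]$. Here $n_P$ counts the failures in $P$, and an initial pool without failures has value $0$. Then
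\begin{equation}\label{V}
V_I(x,y)=\sum_P\ell_P\big((x\vee\nu_P)\wedge y\big),
\end{equation}
where a number stands for a constant function. A union of consecutive pools has those same pools. By the max--min formula for isotonic regression, splitting $I$ at a failure time can only raise the values at failures in $I_1$ and lower those in $I_2$.

For $S\subset[0,\infty]$, let $n_IS$ count the failures in pools with $\nu_P\in S$. By (\ref{V}), $V_I$ is continuously differentiable and, almost everywhere,
\begin{equation}\label{hess}
\partial_x^2V_I=-n_I[0,x]/x^2,\qquad \partial_y^2V_I=-n_I[y,\infty]/y^2,\qquad\partial_x\partial_yV_I=0 .
\end{equation}
On functions with moderate values, $\ell_I$ is $e^{CL}$-Lipschitz for the supremum norm. Hence $V_I$ and $\log R_I$ are $e^{CL}$-Lipschitz. For a sufficiently small moderate $\kappa<\min(\Delta,1/2)$ we also have the following.
\begin{itemize}
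\item[(P)] If two functions with values in $[x,y]$ differ by at most $2\kappa y$ outside an interval of length $\kappa$, their log-likelihoods differ by at most $CL$.
\end{itemize}
Indeed, the exceptional interval contains at most one failure, which contributes at most $\log(y/x)$.

\begin{lem}\label{embed}
Let $s\le\sigma\le t$ and $x\le z\le y$, and set $R=1$ on an empty interval. Both
\[
e^{\ell_{[s,\sigma)}(x)}R_{[\sigma,t)}(z,y)\qquad\text{and}\qquad R_{[s,\sigma)}(x,z)\,e^{\ell_{[\sigma,t)}(y)}
\]
are at most $e^{CL}R_I(x,y)$.
\end{lem}

\begin{proof}
We treat the first expression; the second follows by the same construction in reversed time. We may assume $x<y$.

Suppose first that $t-\sigma\ge\kappa$. By the identity of Sethuraman (1994), $B$ has the law of $(1-\xi)B'+\xi\I_{[U,t)}$, where $B'$ is a bridge, $\xi\sim\mathrm{Beta}(1,a|I|)$, and $U$ is uniform on $I$, all independent. Let $W=B'(\sigma)$, and let $B_2$ be the normalized increment of $B'$ on $[\sigma,t)$. It is a bridge independent of $W$. With $p=(z-x)/(y-x)$, consider the event
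\[
U\in[\sigma,\sigma+\kappa],\qquad|\xi-p|\le\kappa,\qquad W\le\kappa .
\]
Each of these independent conditions has probability at least $e^{-CL}$. For the second, the density of $\xi$ is at least $a\kappa(\kappa/2)^{a\tau}$ on $[0,1-\kappa/2]$. For the third, $W$ is zero or is beta distributed with bounded parameters, the second of which is at least $a\kappa$, so that $\Pr(W\le\kappa)\ge\kappa^{1+a\tau}/C$.

On this event, and outside $[\sigma,\sigma+\kappa]$, the path $x+(y-x)B$ is within $2\kappa y$ of the path that equals $x$ before $\sigma$ and $z+(y-z)B_2$ afterwards. The event is independent of $B_2$, so (P) gives the claim.

If $t-\sigma\le\kappa$, the expression is within a factor $e^{CL}$ of $e^{\ell_I(x)}$, by (P). If $|I|\ge\kappa$ we may therefore replace $\sigma$ by $t-\kappa$. Otherwise $R_I(x,y)$ is itself within such a factor of $e^{\ell_I(x)}$.
\end{proof}

Put $E_I=V_I-\log R_I$. The next lemma bounds the local variation of this difference, however large the difference itself may be.

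\begin{lem}\label{harnack}
Let $z\le z'\le2z$. For $y\ge z'$ and $x\le z$, both $|E_I(z,y)-E_I(z',y)|$ and $|E_I(x,z)-E_I(x,z')|$ are at most
\[
CL\Big\{1+\sqrt{n_I[z,z']}\,\log(z'/z)\Big\}.
\]
\end{lem}

\begin{proof}
Let $f$ be the bridge from $z$ to $y$. Take a grid of mesh at most $\kappa$ in $[s,t]$, including both ends, and let $\sigma$ be the first grid point with $f(\sigma)\ge z'$. By (P), and because $f\wedge z'=z'$ on $[\sigma,t)$,
\[
\ell_{[s,\sigma)}(f)\le\ell_{[s,\sigma)}(f\wedge z')+CL\le\ell_{[s,\sigma)}(z')+V_I(z,z')-\ell_I(z')+CL .
\]
By (\ref{V}), $V_I(z,z')-\ell_I(z')=V_I(z,y)-V_I(z',y)$. Apply the Markov property at $\sigma$ and then Lemma \ref{embed} with lower level $z'$. This gives $R_I(z,y)\le e^{CL+V_I(z,y)-V_I(z',y)}R_I(z',y)$, that is,
\begin{equation}\label{h1}
E_I(z',y)\le E_I(z,y)+CL .
\end{equation}

For the opposite direction, let $[s,\sigma)$ be the union of the pools with $\nu_P\le z'$. Then $V_{[s,\sigma)}(z',y)=\ell_{[s,\sigma)}(z')$. The Markov property at this fixed $\sigma$, and Lemma \ref{embed} with lower level $z$, give
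\[
R_I(z',y)\le e^{\ell_{[s,\sigma)}(z')}\sup_{z'\le u\le y}R_{[\sigma,t)}(u,y)
\le e^{CL+\ell_{[s,\sigma)}(z')-\ell_{[s,\sigma)}(z)}R_I(z,y).
\]
Comparing with (\ref{V}), we obtain
\begin{equation}\label{h2}
E_I(z,y)-E_I(z',y)\le CL+\sum_{z<\nu_P\le z'}\{\ell_P(\nu_P)-\ell_P(z)\}\le CL+n_I(z,z']\log^2(z'/z),
\end{equation}
since each summand equals $n_P\{z/\nu_P-1-\log(z/\nu_P)\}$. Now divide $[z,z']$ into $1+\lfloor\sqrt{n_I[z,z']}\log(z'/z)\rfloor$ parts of equal logarithmic length, and sum (\ref{h1}) and (\ref{h2}) over the parts.

For the upper level the argument is reversed in time and uses the second half of Lemma \ref{embed}. In the first step take the bridge $f$ from $x$ to $z'$, the last grid point with $f(\sigma)\le z$, and the path $f\vee z$. In the second let $[\sigma,t)$ be the union of the pools with $\nu_P\ge z$.
\end{proof}

\subsection{Localization and smoothness}
For the split in (\ref{comp}), define on $[x,y]$
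\[
H(z)=R_{I_1}(x,z)R_{I_2}(z,y),\qquad D(z)=V_I(x,y)-V_{I_1}(x,z)-V_{I_2}(z,y).
\]
The \emph{deficit} $D$ is convex and nonnegative. It vanishes at the value $z^\circ$ that the maximizer in (\ref{V}) takes at the splitting point. By (\ref{hess}),
\begin{equation}\label{D2}
z^2D''(z)=n_{I_1}[z,\infty]+n_{I_2}[0,z].
\end{equation}
Suppose that $d\le1/2$ and $D\le\Lambda$ on $[z(1-d),z(1+d)]\subset[x,y]$. Taking a second difference of $D$ on each half of this interval shows that
\begin{equation}\label{curv}
d^2\big\{n_{I_1}[z,\infty]+n_{I_2}[0,z]\big\}\le C\Lambda .
\end{equation}

A \emph{$(\rho,\omega)$-mesh} of an interval is a partition into two \emph{end cells}, each a fraction $\omega$ of the interval, and \emph{inner cells}, each of length at most $\rho$ times its distance from the ends of the interval. We always use a geometric mesh with $O(\rho^{-1}\log(1/\omega))$ cells.

\begin{lem}\label{local}
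If $I_1$ and $I_2$ have moderate lengths, then $H(z)\le e^{CL^4-D(z)/2}R_I(x,y)$ for all $z\in[x,y]$.
\end{lem}

\begin{proof}
Write $\log H=V_I(x,y)-D-E$, where $E(u)=E_{I_1}(x,u)+E_{I_2}(u,y)$. Between $z^\circ$ and $z$ we have $D\le D(z)$. Give this interval a $(1/4,e^{-CL})$-mesh, with $C$ so large that $E$ varies by at most $1$ on an end cell. There are $O(L)$ cells.

For an inner cell $J=[u,u(1+d)]$, applying (\ref{curv}) at its two endpoints gives $d^2(n_{I_1}J+n_{I_2}J)\le CD(z)$. Lemma \ref{harnack} then yields
\[
|E(z)-E(z^\circ)|\le CL^2\{1+\sqrt{D(z)}\}\le D(z)/2+CL^4 .
\]
Thus $H(z)\le e^{CL^4-D(z)/2}H(z^\circ)$. Finally, for a small moderate $\kappa$ we have $H\ge H(z^\circ)/2$ within distance $\kappa(y-x)$ of $z^\circ$. This set has $w$-probability at least $e^{-CL}$, because $\alpha_1,\alpha_2$ are moderate and bounded. Hence $H(z^\circ)\le e^{CL}R_I(x,y)$.
\end{proof}

Inequality (\ref{complex}) makes $R_I$ smooth on the relative scale $n^{-1/2}$. That is enough for tabulation, but cheap integration needs smoothness on the scale of the curvature (\ref{D2}). Call a positive function $F$ \emph{tame with slope $p$} on $J=[z_0,z_0+r]$ if $\psi(z)=F(z)e^{-p(z-z_0)}/F(z_0)$ has two properties:
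\begin{itemize}
\item $e^{-CL}\le\psi\le e^{CL}$ on $J$;
\item on $J$, $\psi$ agrees to relative error $\delta$ with a function that is analytic and bounded by $e^{CA}$ in the disc $|z-z_0|<10r$.
\end{itemize}

\begin{lem}\label{tame}
Let $0<d\le1/20$ and $J=[z_0,z_0(1+d/10)]$.
\begin{itemize}
\item[(a)] If $z_1=z_0(1+10d)\le y$ and $d^2n_I[0,z_1]\le1$, then $R_I(\cdot,y)$ is tame on $J$ with slope $\partial_xV_I(z_0,y)$.
\item[(b)] If $z_1=z_0(1-10d)\ge x$ and $d^2n_I[z_1,\infty]\le1$, then $R_I(x,\cdot)$ is tame on $J$ with slope $\partial_yV_I(x,z_0)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Lemma \ref{harnack} and (\ref{hess}) give $e^{-CL}\le\psi(x)\le e^{CL}$ for all real $x$ with $|x-z_0|\le dz_0$. It therefore suffices to find $\tilde R$, analytic in $|x-z_0|<dz_0$, that satisfies $|\tilde R(x)|\le e^{CA}R_I(\Re x,y)$ and agrees with $R_I(x,y)$ to relative error $\delta$ for real $x$.

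Put $k=n_I[0,z_1]$ and $k'=\lceil A/d^2\rceil$. If $I$ has at most $k+k'+1$ failures, then $\tilde R=R_I(\cdot,y)$ will do, by (\ref{complex}). Otherwise split $I$ at failure number $k+k'+1$. Both parts contain at least two failures, so their lengths are at least $\Delta$.

Let $\tilde R(x)$ be the integral (\ref{comp}) restricted to $z\ge z_0(1+3d)$. It is analytic in the disc. There $|z-x|$ and $|y-x|$ are within a factor $2$ of $z-\Re x$ and $y-\Re x$, so $|w(z)|$ is at most $C$ times its value at $\Re x$. As $I_1$ has $k+k'$ failures, (\ref{complex}) gives the required bound on $|\tilde R|$.

It remains to bound the omitted part for real $x$. The pool of $I$ at the splitting point has value above $z_1$, so $z^\circ\ge z_1$. The last $k'$ failures of $I_1$ have values above $z_1$ in $I$, hence also in $I_1$. By (\ref{D2}), $D''\ge k'/z_1^2$ on $[x,z_1]$, where $D$ is nonincreasing. For $z\le z_0(1+3d)$ we get
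\[
D(z)\ge k'(7dz_0)^2/(2z_1^2)\ge10A .
\]
By Lemma \ref{local}, the omitted part is at most $e^{CL^4-5A}R_I(x,y)\le\delta R_I(x,y)$.

(b) Put $k=n_I[z_1,\infty]$, split $I$ so that $I_2$ starts at the first of the last $k+k'$ failures, and keep $z\le z_0(1-3d)$. Now $z^\circ\le z_1$, and the first $k'$ failures of $I_2$ have values below $z_1$ in $I_2$. The same estimates apply.
\end{proof}

\section{Monte Carlo procedures}
\subsection{Evaluating the averaged likelihood}
We use two facts from approximation theory [Trefethen (2013)]. Interpolation at $q+1$ Chebyshev points has Lebesgue constant $O(\log q)$. The Clenshaw--Curtis rule on these points has positive weights and is exact for polynomials of degree $q$.

Build a balanced binary tree of intervals whose leaves are the gaps. At each node store its pools, with cumulative sums of $n_P$, $\int_PY$ and the finite terms $n_P\log\nu_P$. This costs $O(NL)$. When two adjacent intervals are joined, some final pools of the first and some initial pools of the second merge into one pool, and the others are unchanged. The new pool is the common tangent of two convex minorants and is found by binary search [Overmars and van Leeuwen (1981)]. Any interval is a union of $O(L)$ nodes and at most two parts of gaps. So $V_I$ and its gradient are cheap for every $I$.

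An interval $\B$ with $\{D\le\Lambda\}\subset\B\subset\{D\le\Lambda+1\}$ will be called a \emph{$\Lambda$-band}. Since $D$ is convex and $e^{CL}$-Lipschitz, a band is cheap to find by bisection. Every band is given a $(1/A,\delta^2)$-mesh.

\begin{lem}\label{quad}
Consider a split with parts of moderate length.
\begin{itemize}
\item[(a)] If $A\le\Lambda=O(LA)$, both factors of $H$ are tame on every inner cell of a $\Lambda$-band. On an end cell both are constant to relative error $\delta$.
\item[(b)] Suppose that $H$ can be evaluated cheaply on an $A$-band $\B$ with relative error $\eta\le e^{-L}$. Then $R_I(x,y)$ is cheap to compute with relative error $\eta+O(\delta)$. There is also a density $\varpi_0$, cheap to sample and to evaluate, with $wH/R_I(x,y)\le2\varpi_0$ on $\B$.
\item[(c)] Statement (b) remains true if $R_{I_2}(z,y)$ is replaced by $e^{-bz}$, $\alpha_2$ by $1$, and $R_I(x,y)$ by $\int wH$. Here $D$ is $bz-V_{I_1}(x,z)$ minus its minimum.
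\end{itemize}
\end{lem}

\begin{proof}
(a) The claim on end cells follows from the Lipschitz bound. Let $J=[z_0,z_0+r]$ be an inner cell at distance $r'\ge Ar$ from the ends of the band, and put $d=10r/z_0\le10/A$. The points $z_0(1\pm10d)$ lie in the band, at distance at least $r'/2$ from its ends. Apply (\ref{curv}) at these points with relative radius $r'/(4z_0)$. The two products that Lemma \ref{tame} requires to be at most $1$ are then at most $C\Lambda/A^2\le1$. So both factors are tame. By convexity their slopes satisfy
\[
|p_1+p_2|\,r=|D'(z_0)|\,r\le(\Lambda+1)/A .
\]

(b) By Lemma \ref{local}, $H\le\delta R_I(x,y)$ outside $\B$. On an end cell, $wH$ is to relative error $O(\delta)$ a constant times $(z-x)^{\alpha_1-1}$ or $(y-z)^{\alpha_2-1}$, and is integrated explicitly.

On the disc of radius $10r$ belonging to an inner cell $J$, the function $w$ is analytic and $|w|$ varies by a bounded factor. By (a), $wH$ agrees on $J$, to relative error $O(\delta)$, with an analytic function bounded on the disc by $e^{CA}\min_JwH$. A Taylor polynomial of degree $O(A)$ therefore approximates $wH$ on $J$ to relative error $O(\delta)$. A quadrature rule of this degree with positive weights gives the integral over $J$, or over any subinterval, to relative error $\eta+O(\delta)$. Summing over the cells gives $R_I(x,y)$.

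To define $\varpi_0$, choose a cell with probability proportional to its computed mass. In an end cell, sample the power law by inversion. In an inner cell, halve $O(L)$ times, each time choosing a half according to the computed masses, and finish with a uniform draw. On the last interval $w$ and $H$ vary by a factor $1+O(1/A)$, and the computed masses contribute a factor $1+O(Le^{-L})$. This proves the bound. The value of $\varpi_0$ at a point is found by following the same halvings.

(c) The function $e^{-bz}$ is tame with slope $-b$. The proofs of Lemma \ref{local}, (a) and (b) apply with $V_{I_2}=-bz$, $E_{I_2}=0$ and $n_{I_2}=0$.
\end{proof}

Fix moderate levels $x_*<y^*$.

\begin{prop}\label{tables}
At cost $NL^{O(1)}$ one can build tables from which $R_I(x,y)$ is cheap to evaluate, with relative error $e^{CL^2}\delta$, for every node $I$ and all $x_*\le x\le y\le y^*$. Such a table for a part of a gap of moderate length is cheap to build.
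\end{prop}

\begin{proof}
\emph{Short intervals.} A failure at the left end of a gap only multiplies $R_I$ by $x$, so it can be removed and restored afterwards. Halve each gap $O(L)$ times, until $2\bar Y|I|y^*\le1$. The lengths remain moderate. Pieces of one gap at the same depth have the same $R_I$, so one table per depth suffices. For a smallest piece and $y\le2y^*$,
\[
R_I(x,y)=e^{-Y|I|x}\,\E e^{-Y|I|(y-x)U},\qquad U=|I|^{-1}\int_IB\in[0,1].
\]
Let $\alpha=a|I|$. Independence of the bridge and the total increment gives
\[
\E U^k=\frac{k!\,\Gamma(\alpha)}{\Gamma(\alpha+k)}\,[z^k]\exp\Big\{\alpha\sum_{j\ge1}\frac{z^j}{j(j+1)}\Big\},
\]
where $[z^k]$ extracts a coefficient. So $O(L^3)$ terms of the exponential series give $R_I$ cheaply to relative error $\delta$.

\emph{One table.} Let $I$ contain $n$ failures, and suppose that its two children have been treated. Write $y=x(1+r)$ and $d=L^{-2}(n+1)^{-1/2}$. For $r\le\delta^2$ use the value $e^{\ell_I(x)}$, which has relative error at most $\delta$. Cover the rest of the required domain by rectangles
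\[
[x_0,x_0(1+d)]\times[r_0,r_0+d_0],\qquad d_0=\min\{r_0/100,\ d(1+r_0)\},
\]
with $x_0\ge x_*$. Their number is $O(L/d)\cdot O(L^3+L/d)=(n+1)L^{O(1)}$.

For one rectangle let $y_0=x_0(1+r_0)$, and set
\[
\psi(x,r)=\frac{R_I(x,y)}{R_I(x_0,y_0)}\exp\{-\nabla V_I(x_0,y_0)\cdot(x-x_0,y-y_0)\}.
\]
On the polydisc $|x-x_0|\le10dx_0$, $|r-r_0|\le10d_0$, we have $0<\Re x<\Re y$, and $x,y$ are within relative distance $O(d)$ of $x_0,y_0$. Since $nd^2\le1$, Lemma \ref{harnack} gives $|E_I(\Re x,\Re y)-E_I(x_0,y_0)|\le CL$; to apply it, pass through the smaller of the two lower levels and the larger of the two upper levels. By (\ref{hess}), $V_I$ differs there from its tangent plane by $O(1)$. Together with (\ref{complex}), this shows that $|\psi|\le e^{CL}$ on the polydisc and $\psi\ge e^{-CL}$ on the rectangle.

Chebyshev interpolation of degree $O(L^3)$ in each variable therefore recovers $\psi$ with relative error $\delta$. It magnifies relative errors in the interpolated values by at most $e^{CL}$. Each of these values is cheap by Lemma \ref{quad}(b). The table thus costs $(n+1)L^{O(1)}$, and it is read by binary search and evaluation of a polynomial.

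\emph{All tables.} A rectangle may overshoot the upper bound on $y$ by a factor $(1+L^{-2})^2$, so we raise that bound by this factor at each step down the tree. The depth is $O(L)$, and the bound stays below $2y^*$. The sum of $n+1$ over all tables is $O(NL)$. The error grows by a factor $e^{CL}$ at each depth, which gives $e^{CL^2}\delta$.
\end{proof}

The next result lets all values of $\theta$ share one set of tables.

\begin{prop}\label{query}
Let the distance from $s$ to the next knot on its right be moderate. Given the tables, $R_{[s,\tau)}(x,y)$ is cheap to evaluate, with relative error $e^{-L^2}$, for all $x_*\le x\le y\le y^*$.
\end{prop}

\begin{proof}
The case $x=y$ is explicit. Otherwise take $s=u_0<\dots<u_k=\tau$ with $k=O(L)$, where $[u_0,u_1)$ is the rest of the gap containing $s$ and the other pieces are nodes. Build the table of the first piece. For $0<i<k$, let $D_i$ be the deficit for the split of $[s,\tau)$ at $u_i$, with end levels $x,y$, and let $\B_i$ be a $3iA$-band for it. Put $\B_0=\{x\}$ and $D_0(x)=0$.

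We tabulate $F_i=R_{[u_i,\tau)}(\cdot,y)$ on $\B_i$ for decreasing $i$. The function $F_{k-1}$ is already in the tables. Let $z\in\B_i$, and let $D$ be the deficit for the split of $[u_i,\tau)$ at $u_{i+1}$, with end levels $z,y$. Concatenating monotone functions gives
\[
V_{[s,u_{i+1})}(x,z')\ge V_{[s,u_i)}(x,z)+V_{[u_i,u_{i+1})}(z,z'),
\]
and hence $D_{i+1}(z')\le D_i(z)+D(z')$. Any $A$-band for $D$ is therefore contained in $\B_{i+1}$, and Lemma \ref{quad}(b) computes $F_i(z)$ cheaply.

For $i>0$, Lemma \ref{quad}(a) shows that $F_i$ is tame on the inner cells of $\B_i$. Interpolation of the corresponding $\psi$, with degree $O(A)$, turns values with relative error $\eta$ into a table with relative error $e^{CL}(\eta+\delta)$. One value suffices on each end cell. After $k$ cheap stages we have $F_0(x)$ with relative error $e^{CL^2}\delta\le e^{-L^2}$.
\end{proof}

Approximate densities yield exact draws by the series method of rejection sampling [Devroye (1986), Chapter IV]. We use it in the following form.

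\begin{lem}\label{exact}
Let $\pi$ and $\varpi$ be densities with $\pi\le3\varpi$, where $\varpi$ is cheap to sample and to evaluate. Suppose that $\pi$ is cheap to evaluate with relative error $e^{-L}$, and can be evaluated with relative error $e^{-L'}$ at cost $N(L')^{O(1)}$ for every $L'\ge L$. Then an exact draw from $\pi$ has expected cost $L^{O(1)}$.
\end{lem}

\begin{proof}
Draw $Z\sim\varpi$ and a uniform $U$, and accept if $U<\pi(Z)/\{3\varpi(Z)\}$. Make the comparison with accuracies $L'=L,2L,4L,\dots$ until it is decided. It is undecided at accuracy $L'$ with probability $O(e^{-L'})$. Since $N\le e^L$, the expected cost of the refinements is at most $C\sum_{j\ge0}e^{-2^jL}N(2^{j+1}L)^{O(1)}=L^{O(1)}$. The expected number of proposals is $3$.
\end{proof}

In each application, higher accuracy is obtained by repeating the whole construction with $L'$ in place of $L$. The proposal has the form $\varpi=(1-e^{-L})\varpi_0+e^{-L}\varpi_1$, where $\varpi_1$ covers the region that $\varpi_0$ omits.

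\subsection{When $\theta$ is known}\label{known}
Let $\theta=t_j-h$ lie in $[t_{j-1},t_j)$ and not be a failure time. Write $Y_j$ for the value of $Y$ on this gap and $g_j=g(t_j)$. Given that the hazard at $t_j$ is $z$, the expected likelihood on $[t_j,\tau)$ is $e^{-g_jz}\sum_{k\le m}c_kz^k$, with $c_k\ge0$ not depending on $h$. Exponential tilting of the gamma process on $[\theta,t_j)$ gives
\begin{equation}\label{mplus}
m_\theta^+=e^{-\Psi(h)}\sum_kc_k\,k!\,\gamma_k(h),\qquad
\Psi(h)=a\int_0^h\log\{1+(g_j+Y_ju)/b\}\,du,
\end{equation}
where
\begin{equation}\label{gamma}
q_k(h)=a\int_0^h(b+g_j+Y_ju)^{-k}du,\qquad
\sum_{k\ge0}\gamma_k(h)z^k=\exp\Big\{\sum_{k\ge1}q_k(h)z^k/k\Big\}.
\end{equation}
Here $k!\,\gamma_k$ is the $k$th moment of the tilted increment $Z$, whose mean is $q_1\ge ah/(b+\bar Y\tau)$. The $c_k$ are used only in the analysis and are never computed.

Assume now that $h$ is moderate. The hazard starts at level $0$, which is not moderate, so we introduce the \emph{shifted model} $f(t)=x_*+X(t-\theta)$ on $[\theta,\tau]$. Its marginal likelihood $\tilde m$ is obtained from (\ref{mplus}) by replacing $\E Z^k$ by $\E(x_*+Z)^k$ and multiplying by $e^{-x_*g(\theta)}$. By Minkowski's inequality,
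\begin{equation}\label{shift}
1\le e^{x_*g(\theta)}\,\tilde m/m_\theta^+\le(1+x_*/q_1)^m .
\end{equation}
Choose a moderate $x_*$ so small that both $e^{x_*\bar Y\tau}$ and the right side are at most $1+e^{-2L}$.

With $\alpha=a(\tau-\theta)$, the posterior density of $W=f(\tau)-x_*$ in the shifted model is
\begin{equation}\label{end}
\pi(u)=\frac{b^\alpha u^{\alpha-1}e^{-bu}}{\Gamma(\alpha)\,\tilde m}\,R_{[\theta,\tau)}(x_*,x_*+u).
\end{equation}
For $u'\le u$, a pathwise comparison gives $R(x_*,x_*+u)\le(u/u')^mR(x_*,x_*+u')$. So $\pi(u)\le4^{m+a\tau}e^{-bu/2}\pi(u')$ for $u'\in[u/4,u/2]$. Averaging over $u'$ gives
\begin{equation}\label{tail}
\pi(u)\le4^{m+a\tau+1}u^{-1}e^{-bu/2}\le e^{-bu/4}\qquad(u\ge e^{2L}).
\end{equation}
Take $y^*=x_*+e^{2L}$. Lemma \ref{quad}(c) and Proposition \ref{query} compute the integral of $\tilde m\pi$ over $(0,e^{2L})$. By (\ref{shift}) and (\ref{tail}), and the same argument on the left side,
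\begin{equation}\label{cheap}
\text{given the tables, $m_\theta$ is cheap to evaluate with relative error $O(e^{-2L})$.}
\end{equation}
An empty side contributes the factor $1$.

\begin{algorithm}[The bridge sampler]\label{alg}
Carry out the following steps on each side of $\theta$, counting $[\theta,t_j)$ as the first gap.
\begin{itemize}
\item[(B1)] Draw $y=f(\tau)$ from its posterior in the shifted model.
\item[(B2)] Draw $f(t_j),f(t_{j+1}),\dots,f(t_{M-1})$ in turn, each given its predecessor and $y$.
\item[(B3)] For each $T_i>\theta$, write $f(T_i)$ as $x_*$ plus the increments of $f$ over the gaps before $T_i$. Choose one of these terms with probability proportional to its size. If any failure chooses $x_*$, return to (B1).
\item[(B4)] Discard $f$. Draw the clusters and locations from (\ref{james}), given the chosen gaps. Draw the $Q_K$ and read off the $\S$-path.
\end{itemize}
\end{algorithm}

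\begin{proof}[Proof of Theorem \ref{main} for known $\theta$]
Statement (iii) follows from Proposition \ref{tables} and (\ref{cheap}). We prove (i) by going through the algorithm.

In (B1) use Lemma \ref{exact}, with $\varpi_0$ from Lemma \ref{quad}(c). Let $\varpi_1$ be the law of $y^*$ plus an exponential variable of rate $b/4$. By (\ref{tail}), the target density is at most $3\varpi$. A proposal $y$ from $\varpi_1$ lies outside the tables. In that case add $\log y$ to $L$ and rebuild the tables, keeping $x_*$, for the acceptance test and for (B2). Each fixed moment of this increase is $L^{O(1)}$, so the expected cost remains $NL^{O(1)}$.

In (B2), the Markov property shows that each conditional density is $wH/R_I$, where $I_1$ is one gap and $I_2$ extends to $\tau$. It is cheap to evaluate by Propositions \ref{tables} and \ref{query}. Use Lemma \ref{exact} with $\varpi_0$ from Lemma \ref{quad}(b) and $\varpi_1=w$; outside the band the density is at most $\delta w$. The step has expected cost $NL^{O(1)}$.

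In (B3), the joint law of $X$ and the choices is proportional to the prior, times $\exp(-\int Yf)$, times the product of the chosen terms. On the event that $x_*$ is never chosen, $x_*$ enters only through the constant $e^{-x_*g(\theta)}$. Conditionally on this event, the chosen gaps therefore have exactly the posterior law of the gaps containing the latent locations in the original model. The event has probability $e^{-x_*g(\theta)}m_\theta^+/\tilde m\ge1/2$, by (\ref{shift}). Each choice is a binary search.

In (B4), the density (\ref{james}) factorizes over gaps, and its indicators hold automatically because failure times are knots. Consider a gap chosen by $k$ failures, and form (\ref{gamma}) for that gap. The $q_i$ are explicit, and $\gamma_1,\dots,\gamma_k$ cost $O(k\log(2k))$ by fast exponentiation of a power series [Brent (1976)]. The total weight of the partitions of $l$ items is $l!\,\gamma_l$. So, when $l$ failures remain, the cluster containing the first of them has size $i$ with probability
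\[
\binom{l-1}{i-1}\frac{(i-1)!\,q_i\,(l-i)!\,\gamma_{l-i}}{l!\,\gamma_l}=\frac{q_i\gamma_{l-i}}{l\gamma_l}.
\]
Sequential search finds $i$ at cost $O(i)$, and the other members are chosen uniformly. The location is drawn by inversion, since $g$ is linear on the gap. The atom is a sum of $i$ exponential variables. The step costs $O(NL)$.
\end{proof}

\subsection{When $\theta$ is unknown}
It remains to control $m_\theta$ inside a gap.

\begin{lem}\label{theta}
The right side of (\ref{mplus}) is analytic in $\Re h>0$. If $0<h_0<t_j-t_{j-1}$, $|h|\le2\Re h$ and $\Re h\le4h_0$, then
\[
|m^+_{t_j-h}|\le e^{C_0L}\,m^+_{t_j-h_0},
\]
where $C_0$ depends only on $a,b,\tau$. Neither $h$ nor $h_0$ need be moderate.
\end{lem}

\begin{proof}
Integrate along the segment from $0$ to $h$. This gives analyticity, the bounds $|\Psi(h)|,\Psi(h_0)=O(L)$, and
\[
|q_k(h)|\le2q_k(\Re h)\le8q_k(h_0),
\]
the last because $q_k$ is increasing and concave and vanishes at $0$. Put $\alpha=ah_0$ and $q_k=q_k(h_0)$. The numbers $q_k/\alpha$ are the moments of a positive random variable, so $q_{k_1}\cdots q_{k_l}\le\alpha^{l-1}q_k$ whenever $k_1+\dots+k_l=k$. For $k\ge1$, (\ref{gamma}) then gives
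\[
|\gamma_k(h)|\le\frac{q_k}{\alpha}\,[z^k](1-z)^{-8\alpha}=\frac{8q_k}{k}\prod_{i=1}^{k-1}\Big(1+\frac{8\alpha}{i}\Big)\le8(ek)^{8a\tau}\gamma_k(h_0),
\]
since $\gamma_k(h_0)\ge q_k/k$. The claim follows because $\gamma_0=1$, $c_k\ge0$ and $k\le m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for unknown $\theta$]
Give each gap a $(1/100,\omega)$-mesh with $\omega=e^{-(2C_0+4)L}$. There are $O(NL)$ cells in all. In inner cells the distance to the knots is at least $\omega\Delta$. Thus one choice of $x_*$, and one set of tables for each direction of time, serve all such $\theta$. The constants that make $\omega\Delta$, $x_*$ and $y^*$ moderate depend only on $a,b,\tau$.

Let $\pi(\theta)=m_\theta/\int_0^\tau m_\vartheta\,d\vartheta$. Applying Lemma \ref{theta} to both sides gives $m_\theta\le e^{2C_0L}m_{\theta_0}$ for every $\theta$ in a gap and every $\theta_0$ in its middle half. Hence $\pi\le2e^{2C_0L}/\Delta$. The end cells have total length $2\omega\tau$. If $\varpi_1$ is the uniform density on their union, then
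\begin{equation}\label{ends}
\pi\le e^{-2L}\varpi_1\quad\text{on the end cells.}
\end{equation}

Let $J$ be an inner cell of length $r$. By Lemma \ref{theta}, $m_\theta$ is analytic and bounded by $e^{2C_0L}\min_Jm_\theta$ on the disc of radius $10r$ about the left end of $J$. A Taylor polynomial of degree $O(L)$ thus approximates it on $J$ with relative error $e^{-2L}$. By (\ref{cheap}) and positive quadrature, its integral over $J$, or over any subinterval, is cheap to compute with relative error $O(e^{-2L})$. Summing over the inner cells and using (\ref{ends}) proves (iii).

Store the cumulative sums of the cell masses. Define $\varpi_0$ as in Lemma \ref{quad}: choose an inner cell by binary search, halve $O(L)$ times, and finish uniformly. By Cauchy's estimate, $\log m_\theta$ has derivative at most $e^{CL}/r$ in absolute value on $J$, so $\pi\le2\varpi_0$ on the inner cells. With (\ref{ends}) this gives $\pi\le3\varpi$ for $\varpi=(1-e^{-L})\varpi_0+e^{-L}\varpi_1$, and we proceed as in Lemma \ref{exact}.

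A proposal from $\varpi_1$ may lie at a distance $h$ from a knot that is not moderate. In that case add $\log(\tau/h)$ to $L$ and recompute everything. This happens with probability $e^{-L}\le1/N$, and each fixed moment of the increase under $\varpi_1$ is $L^{O(1)}$. The expected cost of a draw is therefore $L^{O(1)}$, which proves (ii).

Finally, draw $\theta$ in this way and run Algorithm \ref{alg}, with the increased $L$ if necessary. The output has the joint posterior law, and the expected cost is $NL^{O(1)}$. This proves (i).
\end{proof}

\section{A Test of an MFR Versus a BFR}
Ho (2007, Section 5) tests a nondecreasing hazard, $H_0:\theta=0$, against a bathtub shape, $H_1:\theta>0$, and proposes to approximate the Bayes factor by importance sampling. Under our prior no simulation is needed.

\begin{cor}
Let $\theta$ be uniform on $(0,\tau)$ under $H_1$. The Bayes factor $\tau m_0/\int_0^\tau m_\theta\,d\theta$ can be computed deterministically, with relative error at most $\epsilon$, at cost $O(N\mathcal L_\epsilon^c)$.
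\end{cor}

\begin{proof}
Apply Theorem \ref{main}(iii) with accuracy $\epsilon/3$, once with $\theta=0$ and once with $\theta$ unknown.
\end{proof}

Because the error is relative, the guarantee also holds when the evidence for one hypothesis is exponentially strong.

\section{Proportional Hazards}
Suppose that item $i$ has covariate vector $\mathbf X_i$ and hazard $\lambda(t|\mu,\theta)\exp(\boldsymbol\beta^T\mathbf X_i)$, as in Ho (2007, Section 6), with $\boldsymbol\beta$ independent of $(\mu,\theta)$ a priori. Now let
\[
Y(t)=\sum_{i=1}^N\I(\text{item $i$ is at risk at } t)\exp(\boldsymbol\beta^T\mathbf X_i).
\]
Compared with the case without covariates, this increases $\mathcal L_\epsilon$ by at most $\max_i|\boldsymbol\beta^T\mathbf X_i|$.

\begin{prop}
Given $\boldsymbol\beta$, the vector $(\theta,\S^-,\S^+,\mathbf v,\mathbf Q)$ can be drawn exactly from its posterior at expected cost $O(N\mathcal L_1^c)$. The likelihood of $\boldsymbol\beta$, with both $\mu$ and $\theta$ integrated out, can be computed with relative error at most $\epsilon$ at cost $O(N\mathcal L_\epsilon^c)$.
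\end{prop}

\begin{proof}
The likelihood is (\ref{like}) multiplied by the product of $\exp(\boldsymbol\beta^T\mathbf X_i)$ over the failed items. This factor involves neither $\mu$ nor $\theta$, so Theorem \ref{main} applies.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}\small
\item Arbel, J., Lijoi, A. and Nipoti, B. (2016). Full Bayesian inference with hazard mixture models. \emph{Comput. Statist. Data Anal.} 93. arXiv:1405.6628.
\item Avramidis, A. N., L'Ecuyer, P. and Tremblay, P.-A. (2003). Efficient simulation of gamma and variance-gamma processes. \emph{Proc. Winter Simulation Conference}.
\item Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). \emph{Statistical Inference under Order Restrictions}. Wiley.
\item Brent, R. P. (1976). Multiple-precision zero-finding methods and the complexity of elementary function evaluation. In \emph{Analytic Computational Complexity}. Academic Press.
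\item Brunner, L. J. and Lo, A. Y. (1989). Bayes methods for a symmetric unimodal density and its mode. \emph{Ann. Statist.} 17.
\item Corenflos, A., Chopin, N. and S\"arkk\"a, S. (2022). De-sequentialized Monte Carlo: a parallel-in-time particle smoother. arXiv:2202.02264.
\item Devroye, L. (1986). \emph{Non-Uniform Random Variate Generation}. Springer.
\item Dykstra, R. L. and Laud, P. (1981). A Bayesian nonparametric approach to reliability. \emph{Ann. Statist.} 9.
\item Fearnhead, P. (2006). Exact and efficient Bayesian inference for multiple changepoint problems. \emph{Statist. Comput.} 16.
\item Ho, M.-W. (2006). A Bayes method for a monotone hazard rate via $\S$-paths. \emph{Ann. Statist.} 34, 820--836.
\item Ho, M.-W. (2007). A Bayes method for a bathtub failure rate via two $\S$-paths. arXiv:0707.2257.
\item James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian L\'evy moving averages. \emph{Ann. Statist.} 33.
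\item Laud, P. W., Smith, A. F. M. and Damien, P. (1996). Monte Carlo methods for approximating a posterior hazard rate process. \emph{Statist. Comput.} 6.
\item Lo, A. Y. and Weng, C.-S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. \emph{Ann. Inst. Statist. Math.} 41.
\item Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. \emph{Ann. Math. Statist.} 36.
\item Overmars, M. H. and van Leeuwen, J. (1981). Maintenance of configurations in the plane. \emph{J. Comput. System Sci.} 23.
\item S\"arkk\"a, S. and Garc\'ia-Fern\'andez, \'A. F. (2021). Temporal parallelization of Bayesian smoothers. \emph{IEEE Trans. Automat. Control} 66. arXiv:1905.13002.
\item Sethuraman, J. (1994). A constructive definition of Dirichlet priors. \emph{Statist. Sinica} 4.
\item Trefethen, L. N. (2013). \emph{Approximation Theory and Approximation Practice}. SIAM.
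\item Yang, C.-H., Yuan, T., Kuo, W. and Kuo, Y. (2012). Non-parametric Bayesian modeling of hazard rate with a change point for nanoelectronic devices. \emph{IIE Trans.} 44, 496--506.
\end{list}

\end{document}
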